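\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}{\operatorname{pf}}
\allowdisplaybreaks

\begin{document}

\title{Learning-NUM Beyond the Square Root:\\ Polylogarithmic Regret in Almost Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Learning-NUM problem of Fu and Modiano, an operator controls a stochastic multi-hop queueing network for $T$ slots. It knows neither the network statistics nor the users' concave utility functions, and it sees the utility of a job only when the job is delivered. Fu and Modiano obtained regret $\tilde O(T^{3/4})$ and asked whether the gap to $\sqrt T$ can be closed. We show that typical networks allow far less regret than $\sqrt T$. We first identify a growth condition on the dual of the static problem, which we call regularity, and prove that it holds almost everywhere. For example, every network with finitely many states and actions is regular for almost every choice of per-class link speeds, whatever the utility functions. We then design one policy whose regret is $O(\log^2T)$ on every regular instance and $O(\sqrt T)$, with no logarithmic factor, on every instance. The policy is not told whether the instance is regular. Finally, we prove that $\sqrt T$ is the optimal worst-case order, and we apply the results to database query, job scheduling and video streaming.
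\end{abstract}

\section{Introduction}

Network Utility Maximization (NUM) is the standard formulation of rate allocation in communication networks \cite{kelly}. In stochastic networks it is usually solved by combining admission control with Max-Weight scheduling \cite{te}, which requires the utility functions to be known. Fu and Modiano \cite{fm} removed this requirement in their Learning-NUM (L-NUM) framework. There the value of a job is revealed at its delivery, so the feedback waits in the same queues as the traffic. Their main theorem gives a policy with regret $\tilde O(T^{3/4})$ over $T$ slots. They compare it with an $\Omega(\sqrt T)$ bound from bandit convex optimization and leave the gap open.

Later papers obtained better rates in related models. For bipartite networks of dispatchers and servers, Fu and Modiano achieved $\tilde O(\sqrt T)$ regret with noisy concave utilities \cite{fm-elastic}, and polylogarithmic regret in a routing problem whose static version is a linear program \cite{fm-joint}. Dai and Huang \cite{dai} treated adversarial multi-hop networks in which the utility feedback is not delayed by the queues. In online resource allocation, a growth condition on the dual is known to give regret below $\sqrt T$ \cite{liye,ma,gao}. The closest such result is that of Chen et al.\ \cite{chen} on online linear programming with replenishment. They obtain $O(\log^2T)$ regret under nondegeneracy by building an inventory and then spending it. In these allocation models, rewards are seen before the decision and no traffic passes through a sequence of queues.

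In this paper, we go below $\sqrt T$ in general multi-hop L-NUM networks. Our main result (Theorem \ref{thm:main}) is a single policy with
\[
\text{regret }O(\log^2T)\text{ on every regular instance},\qquad
\text{regret }O(\sqrt T)\text{ on every instance}.
\]
Regularity means that the dual objective grows quadratically in the prices along the cheapest routes. It does not require smooth or strictly concave utilities, a unique optimal routing, or unique prices at unused nodes. We prove that it holds for almost every instance (Theorem \ref{thm:generic}). We also prove that no uniform bound better than $O(\sqrt T)$ is possible (Theorem \ref{thm:lower}).

There are three obstacles to polylogarithmic regret. First, bottleneck links must almost never starve, yet the network must be almost empty at time $T$. Our policy therefore builds a safety stock at each node and later drains it. Second, stock is nearly free only at nodes on the cheapest routes, and these nodes are unknown. We let each stock grow like the square root of the traffic that has passed through it, so that misplaced stock costs only the square root of the regret. Third, the stocks delay the feedback. We learn only after they have been drained, by probing $O(\log T)$ job sizes around the recent average size.

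Several ingredients have precedents. Keeping queues away from zero is used by Neely \cite{neely}, and the role of dual growth in Max-Weight appears in Huang and Neely \cite{huang}. Hop-indexed queues are from Ying et al.\ \cite{ying}. Our price rule is a regularized dual method, as in \cite{balseiro}. Cancelling a second-order regret term against curvature follows MetaGrad \cite{metagrad}. Refining a grid around the current solution is classical in separable optimization \cite{hs}, and genericity proofs through Sard's theorem go back to \cite{spingarn}.

Section \ref{sec:model} describes the model. Section \ref{sec:upper} recalls the static upper bound and introduces regular instances. Section \ref{sec:policy} presents the policy, its analysis and the lower bounds. Section \ref{sec:app} gives applications, and Section \ref{sec:conc} lists open questions. Proofs not given in the text are in the appendix.

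\section{Model and Problem Formulation}\label{sec:model}

We use the model of \cite{fm}. The network is a directed graph $\mathcal G(\mathcal V,\mathcal E)$ with $N$ nodes. There are $K$ job classes, and class $k$ has a source $s_k$ and a destination $d_k\ne s_k$. We call a link together with a class a \emph{lane}, and write $\cL$ for the set of lanes $e=(i,j,k)$. The network states $\omega(t)$ are i.i.d.\ with an unknown distribution $p$ on a countable set $\mathcal W$.

\subsection{Traffic Model and Network Dynamics}

In slot $t$ the operator observes $\omega(t)$, injects a job of size $r_k(t)\in[0,B]$ at each source, and selects an action $x(t)\in\mathcal X$. Lane $e$ can then carry up to $A_e(\omega(t),x(t))\in[0,A]$ units of traffic. The set $\Lambda(\omega)$ of rate vectors available in state $\omega$ is visible to the operator. It is compact and closed under setting a coordinate to zero. Each node has an initially empty first-in-first-out queue for each class. Traffic leaves the network at its destination.

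The model of \cite{fm} does not say how a queue is divided among several outgoing links. Some rule is needed to bound the undelivered utility by the backlog, as is done in Lemma 1 there. Our policy \emph{relays jobs whole}. A lane first finishes the job it has started. It then takes the oldest job that has fully arrived at its tail and has not been taken by another lane. No job receives priority. The policies we compare against are not bound by this rule.

The mean rate region and its support function are
\[
\bar\Lambda=\sum_{\omega}p(\omega)\operatorname{Conv}\Lambda(\omega),\qquad
\sigma(w)=\max_{\lambda\in\bar\Lambda}w\cdot\lambda=\E\max_{\lambda\in\Lambda(\omega)}w\cdot\lambda .
\]
The set $\bar\Lambda\subset\R_+^{\cL}$ is compact, convex and downward closed. A \emph{route} of class $k$ is a walk of at most $N$ class-$k$ lanes that starts at $s_k$ and ends on first reaching $d_k$. Let $\mathcal R_k$ be the set of these routes. A flow $\phi$ assigns a value $\phi_P\ge0$ to each route. It has rates $r_k(\phi)=\sum_{P\in\mathcal R_k}\phi_P$ and lane loads $z_e(\phi)$, where repeated lanes are counted with multiplicity. The capacity region is $\{r(\phi):z(\phi)\in\bar\Lambda\}$. As in \cite{fm}, it contains $(\eta,\dots,\eta)$ for some $\eta>0$.

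\subsection{Utility Model}

Once all of a class-$k$ job of size $r$ has reached $d_k$, the operator earns $f_k(r)$ and observes this value exactly. The unknown function $f_k:[0,B]\to\R$ is concave, nondecreasing and $L$-Lipschitz. A job of size zero is no job, so $f_k(0)=0$. The proof of Theorem 1 in \cite{fm} uses the same convention.

\subsection{Problem Formulation}

Let $U(\pi,T)$ be the utility of the jobs that policy $\pi$ delivers by time $T$. An \emph{admissible} policy knows the graph, the source-destination pairs, $T$ and the constants $A,B,L,\eta$. Otherwise it relies on its observations. Let $\bar\Pi$ be the class of all nonanticipating policies, including those that know $p$ and the $f_k$.

\begin{definition}[Regret \cite{fm}]
$R(\pi,T)=\sup_{\pi^*\in\bar\Pi}\E[U(\pi^*,T)]-\E[U(\pi,T)]$.
\end{definition}

We assume $T\ge2$. We write $C$ for constants that depend only on $N,K,A,B,L,\eta$, and $C_*$ for constants that may depend on the whole instance. Neither depends on $T$, and both may change from line to line.

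\section{Upper Bound on the Optimal Utility}\label{sec:upper}

The static problem is
\[
\mathcal P:\qquad \OPT=\max\Big\{\sum_kf_k(r_k(\phi)):\ \phi\ge0,\ r_k(\phi)\le B,\ z(\phi)\le\lambda,\ \lambda\in\bar\Lambda\Big\}.
\]
We work with its dual. For $w\in\R_+^{\cL}$, let $w(P)$ be the sum of $w$ along route $P$, and let $\dist_k(w)=\min_{P\in\mathcal R_k}w(P)$. A \emph{price pair} $(q,w)$ consists of lane prices $w\ge0$ and class prices $0\le q_k\le\dist_k(w)$. Its \emph{gap} is
\[
G(q,w)=\sum_kf_k^*(q_k)+\sigma(w)-\OPT,\qquad f_k^*(q)=\max_{0\le r\le B}\{f_k(r)-qr\}.
\]
Substituting an optimal solution $(\phi^*,\lambda^*)$ of $\mathcal P$ into the maxima that define $f_k^*$ and $\sigma$ gives
\begin{equation}\label{eq:weak}
G(q,w)\ \ge\ \sum_k\sum_{P\in\mathcal R_k}\phi_P^*\big(w(P)-q_k\big)+w\cdot\big(\lambda^*-z(\phi^*)\big)\ \ge\ 0 .
\end{equation}
A pair with gap zero is \emph{optimal}. Such a pair exists. Indeed, removing one unit of flow costs at most $L$, so the constraint $z\le\lambda$ can be replaced by the penalty $\max_{w\in[0,L]^{\cL}}w\cdot(z-\lambda)$. The minimax theorem then gives $\OPT=\min_w\{\sum_kf_k^*(\dist_k(w))+\sigma(w)\}$.

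\begin{theorem}[Fu and Modiano \cite{fm}]\label{thm:upper}
Every $\pi\in\bar\Pi$ satisfies $\E[U(\pi,T)]\le T\cdot\OPT$.
\end{theorem}
\begin{proof}
Let $(q,w)$ be optimal. A delivered class-$k$ job of size $r$ is worth at most $f_k^*(q_k)+q_kr$, and $f_k^*\ge0$. Each delivered unit has crossed lanes of total price at least $q_k$. The expected price of the capacity offered in one slot is at most $\sigma(w)$. Hence $\E[U]\le T(\sum_kf_k^*(q_k)+\sigma(w))$.
\end{proof}

How closely a policy can approach this bound depends on the growth of $G$. Given an optimal pair $(q^*,w^*)$, call a route $P\in\mathcal R_k$ \emph{tight} if $w^*(P)=q_k^*$.

\begin{definition}[Regular instance]\label{def:reg}
An instance is regular if it has an optimal pair $(q^*,w^*)$ with the following property. On each bounded set of price pairs there is a constant $C_*$ such that
\[
|q_k-q_k^*|+|w_e-w_e^*|\le C_*\sqrt{G(q,w)}
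\]
for every class $k$, every tight route $P\in\mathcal R_k$ and every lane $e$ of $P$.
\end{definition}

We may always take $q_k^*\le L$. Lowering a larger value to $L$ keeps the pair optimal and leaves class $k$ without tight routes.

A typical irregular instance has two bottleneck links in series with exactly equal mean rates, so that the price can be divided between them arbitrarily. The next theorem shows that irregularity is exceptional.

\begin{theorem}\label{thm:generic}
Fix any network and any utility functions as in Section \ref{sec:model}.
\begin{enumerate}
\item[(a)] Suppose that $\bar\Lambda$ is a polytope, as it is when $\mathcal W$ and $\mathcal X$ are finite. Multiply the rates of each lane $e$ by a speed $\gamma_e$. The resulting instance is regular for Lebesgue-almost every $\gamma\in(0,\infty)^{\cL}$.
\item[(b)] With no assumption on $\bar\Lambda$, give each lane $e$ an extra rate $c_e$ that is available under every state and action. The resulting instance is regular for almost every $c\in(0,\infty)^{\cL}$.
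\item[(c)] Suppose that the network is wireline with mean link capacities $c_{ij}$, that is, $\bar\Lambda=\{\lambda\ge0:\sum_k\lambda_{(i,j,k)}\le c_{ij}\}$. Suppose also that $f_k(r)\ge f_k'(0)r-br^2$ for some $b$ and all $k,r$. Then the instance is regular for almost every $c\in(0,\infty)^{\mathcal E}$.
\end{enumerate}
\end{theorem}

\section{Online Scheduling Policy}\label{sec:policy}

Our policy has two layers. The Safety-Stock Max-Weight (SSMW) algorithm controls the network for a prescribed number of slots, using only job sizes whose values are already known. A probing paradigm supplies these sizes. We call the combination P-SSMW. For the policy and its analysis, we choose the units of traffic and utility so that
\[
N(A+2B)\le1,\qquad L=1/2 .
\]

\subsection{The SSMW Algorithm}

The algorithm keeps a \emph{counter} $v=(i,k,h)$ for each class $k$, node $i\ne d_k$ and hop index $1\le h\le N$. The counters are bookkeeping devices and do not affect the order of service. An \emph{arc} over lane $(i,j,k)$ leads from $(i,k,h)$ to a common sink if $j=d_k$, and to $(j,k,h+1)$ if $j\neq d_k$ and $h<N$. The arcs form an acyclic graph. Its paths from $o_k=(s_k,k,1)$ to the sink are the routes of class $k$.

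Each counter has a price $y_v\in[0,1]$, and the sink has price zero. Put
\begin{equation}\label{eq:pair}
q_k(y)=y_{o_k},\qquad w_e(y)=\max\big(\{0\}\cup\{y_u-y_v:(u,v)\text{ is an arc over }e\}\big).
\end{equation}
Telescoping along a route shows that $(q(y),w(y))$ is a price pair. We write $G(y)$ for its gap.

Each counter computes its price from its own history, so we omit the index $v$. Consider a run of $n$ slots. Let $g_t$ be the net amount booked into the counter in slot $t$, and let $Q_t=\sum_{s<t}g_s$. Define a scale $M_t$, an activity $a_t$ and a center $\theta_t$ by $\theta_1=0$ and
\begin{equation}\label{eq:state}
\begin{gathered}
m_t=2+\min\Big\{\sum_{s<t}|g_s|,\ n+1-t\Big\},\qquad M_t=\sqrt{m_t},\\
a_t=\max\{|g_t|,\ m_t-m_{t+1}\},\qquad
\theta_{t+1}=\theta_t+\frac{2a_t}{m_{t+1}}(y_t-\theta_t).
\end{gathered}
\end{equation}
The stock that the counter wants to hold at price $y$ is
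\begin{equation}\label{eq:rho}
\rho_t(y)=1+M_t\big[1+y+\chi(M_t(y-\theta_t))\big],\qquad
\chi(x)=\operatorname{sgn}(x)\big(1-(1+|x|)^{-1/2}\big).
\end{equation}
This function is strictly increasing, and $\rho_t(0)>1$. The price $y_t\in[0,1]$ solves $\rho_t(y_t)=Q_t$. We set $y_t=0$ if $Q_t<\rho_t(0)$, and $y_t=1$ if $Q_t>\rho_t(1)$.

Near the center, one unit of traffic moves the price by about $M_t^{-2}$, which suits a dual with quadratic growth. It never moves the price by more than $M_t^{-1}$, which protects the worst case. The scale $M_t$ grows with the traffic handled and returns to a constant at the end of the run.

\begin{algorithm}[h]
\caption{The Safety-Stock Max-Weight Algorithm}\label{alg:ssmw}
\begin{algorithmic}[1]
\REQUIRE a length $n$, and menus $\mathcal M_k\subseteq[0,B]$ on which $f_k$ is known
\STATE Set all counters to zero.
\FOR{$t=1,\dots,n$}
\STATE Compute the price vector $y(t)$ from \eqref{eq:state} and \eqref{eq:rho}.
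\STATE For each $k$, inject a job of size $r_k(t)\in\arg\max_{r\in\mathcal M_k}\{f_k(r)-q_k(y(t))\,r\}$ and book it into $o_k$.
\STATE Select a rate vector $\lambda(t)\in\arg\max_{\lambda\in\Lambda(\omega(t))}w(y(t))\cdot\lambda$ that is zero on lanes of price zero.
\STATE Book each positive $\lambda_e(t)$ along one arc that attains the maximum in \eqref{eq:pair}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The Probing Paradigm}

The full policy is Algorithm \ref{alg:p}. It works in $J\le1+\log_2T$ epochs. Epoch $j$ consists of a probing phase followed by a run of SSMW of length $n_j=\min\{2^{j-1},T-\sum_{i<j}n_i\}$. If $\bar r_k$ is the average class-$k$ job size in the previous run, the new menu is
\begin{equation}\label{eq:menu}
\mathcal M_k=\Big(\{\bar r_k\}\cup\big\{\bar r_k\pm B(3/4)^i:0\le i\le\lceil4\ln T\rceil\big\}\Big)\cap[0,B].
\end{equation}
Let $\nu_e=\E\max_xA_e(\omega,x)$ be the mean rate of lane $e$ when it is served alone.

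\begin{algorithm}[h]
\caption{The P-SSMW Policy}\label{alg:p}
\begin{algorithmic}[1]
\STATE Idle for $\lceil8(|\mathcal E|/\eta)^2\ln T\rceil$ slots, and estimate each $\nu_e$ by its sample mean.
\STATE For each $k$, fix a simple path $P_k\in\mathcal R_k$ whose smallest estimate is largest. Set $\bar r_k=0$.
\FOR{$j=1,\dots,J$}
\FOR{$k=1,\dots,K$}
\STATE Form the menu \eqref{eq:menu}. Inject one job of each size in it, one per slot.
\STATE Take the lanes of $P_k$ in order. Serve each one alone, at its largest available rate and with no new injections, until it has no job to finish or to take.\label{line:push}
\ENDFOR
\STATE Run SSMW for $n_j$ slots, and let $\bar r_k$ be the average of $r_k(t)$ over this run.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Line \ref{line:push} delivers the probes together with any old jobs ahead of them. So $f_k$ is known on $\mathcal M_k$ when the run starts, and the policy is admissible. Since $\sum_jn_j=T$, the whole schedule takes $T+\Delta$ slots, where $\Delta$ is the time spent outside the runs. The policy executes the first $T$ slots of this schedule.

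\subsection{Policy Analysis}

\begin{theorem}\label{thm:main}
The P-SSMW policy $\pi$ satisfies
\[
R(\pi,T)\ \le\ T\cdot\OPT-\E[U(\pi,T)]\ \le\
\begin{cases}
C\sqrt T&\text{on every instance},\\
C_*\log^2T&\text{on every regular instance}.
\end{cases}
\]
In particular, its regret is $O(\log^2T)$ for almost every instance in each family of Theorem \ref{thm:generic}.
\end{theorem}

\noindent\textbf{Remark:} The constant $C$ does not depend on the number of states or actions. The constant $C_*$ depends on the instance, but the policy does not use it.

\medskip
The first inequality is Theorem \ref{thm:upper}. For the second, we analyze the complete schedule of $T+\Delta$ slots. Call the paths $P_k$ \emph{good} if all their lanes have $\nu_e\ge\eta/(2|\mathcal E|)$. All expectations below, except $\E[U]$, are conditional on this event. Every run then starts at an almost surely finite stopping time, so its states are i.i.d.\ and independent of the past.

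\begin{lemma}\label{lem:feas}
In every run, the counters are nonnegative, $|g_v(t)|\le1$ for all $v$ and $t$, and each lane $e$ carries exactly $\lambda_e(t)$ units of real traffic.
\end{lemma}

Let $W_j=\sum_t\sum_kf_k(r_k(t))$ be the utility injected in run $j$, and let $Q^j$ be the vector of counters at the end of that run. The \emph{shortfall} of the run is
\[
S_j=n_j\OPT-\E\big[W_j-\|Q^j\|_1\big].
\]
Fix an optimal pair with $q_k^*\le1/2$ for all $k$. On a regular instance, take the pair from Definition \ref{def:reg}. Call a counter \emph{tight} if it lies on a tight route. The shortfall controls both the leftover traffic and the traffic sent to the wrong places.

\begin{lemma}\label{lem:stray}
$\E\|Q^j\|_1\le2S_j$. If $v$ is not tight, then $\E\sum_t|g_v(t)|\le C_*S_j$ in run $j$.
\end{lemma}

\begin{lemma}\label{lem:decomp}
$T\cdot\OPT-\E[U(\pi,T)]\le C\sum_jS_j+C\log^2T$.
\end{lemma}

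It remains to bound $S_j$. We split it into a part due to the counters and a part due to the menus.

\subsubsection{Queueing Regret}

Imagine that a counter is paid its current price for each unit it accepts, and pays its current price for each unit it passes on. At the end it pays $1$ for each unit left. Its net loss is
\[
\ell=Q_{n+1}-\sum_{t=1}^ny_tg_t .
\]
The next lemma is deterministic.

\begin{lemma}\label{lem:price}
For any $g_1,\dots,g_n\in[-1,1]$, any $\hat y\in[0,1]$ and any $\varepsilon>0$, the prices defined by \eqref{eq:state} and \eqref{eq:rho} satisfy both
\begin{align}
\ell&\le C_0\Big(1+\sum_t|g_t|\Big)^{1/2},\label{eq:slow}\\
\ell&\le\varepsilon\sum_t(y_t-\hat y)^2+C_\varepsilon\log(n+1).\label{eq:fast}
\end{align}
Here $C_0$ is absolute and $C_\varepsilon$ depends only on $\varepsilon$.
\end{lemma}

\subsubsection{Utility Regret}

A geometric menu lets each source move at least three quarters of the way from $\bar r_k$ to its best size. As a result, a run inherits only half of the previous shortfall.

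Fix $j\ge2$. For a slot $s$ of run $j-1$, let $\bar g(s)$ be the conditional mean of the vector $g(s)$ given the history before that slot. Let $Z=\sum_s(g(s)-\bar g(s))$, summed over run $j-1$. Since $Z$ is a sum of martingale differences,
\begin{equation}\label{eq:Z}
\E Z=0,\qquad \E Z_v^2\le\E\sum_s|g_v(s)|\le n_{j-1}.
\end{equation}

\begin{lemma}\label{lem:rec}
Let $\ell_v$ be the loss of counter $v$ in run $j$, and let $t$ range over that run. Then
\[
S_j\le\frac12S_{j-1}+\sum_v\E\ell_v-\frac34\sum_t\E G(y(t))-\frac1{4n_{j-1}}\sum_t\E[y(t)\cdot Z]+K .
\]
\end{lemma}

\subsubsection{Proof of Theorem \ref{thm:main}}

We have $S_1\le C$ because $n_1=1$. We also have $n_j\le2n_{j-1}$, and $S_j\ge0$ by Lemma \ref{lem:stray}.

\emph{Every instance.} In Lemma \ref{lem:rec}, use $G\ge0$, \eqref{eq:slow} and \eqref{eq:Z}. This gives $S_j\le\frac12S_{j-1}+C2^{j/2}$. Summing over $j$ yields $\sum_jS_j\le C\sqrt T$, and Lemma \ref{lem:decomp} gives the first bound.

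\emph{Regular instances.} For each tight counter $v$, fix a tight route through it, of class $k$ say. Let $P^-$ and $P^+$ be the parts of the route before and after $v$. Set
\[
\hat y_v=w^*(P^+)=q_k^*-w^*(P^-)\in[0,1].
\]
Set $\hat y_v=0$ for the other counters. By \eqref{eq:pair}, every price vector $y$ satisfies
\[
q_k(y)-w(y)(P^-)\le y_v\le w(y)(P^+).
\]
By regularity, both ends are within $C_*\sqrt{G(y)}$ of $\hat y_v$. So there is a $\mu>0$ such that
\[
\sum_t\E G(y(t))\ge\mu\Sigma,\qquad\text{where}\quad\Sigma=\sum_t\sum_{v\text{ tight}}\E(y_v(t)-\hat y_v)^2 .
\]
Apply \eqref{eq:fast} with $\varepsilon=\mu/4$ to the tight counters. Apply \eqref{eq:slow}, Jensen's inequality and Lemma \ref{lem:stray} to the others. Then
\[
\sum_v\E\ell_v\le\frac\mu4\Sigma+C_*\log T+C_*\sqrt{S_j}.
\]
Since $\hat y$ is deterministic and $\E Z=0$, we may replace $y(t)$ by $y(t)-\hat y$ in the term containing $Z$. Use $ab\le\mu a^2/4+b^2/\mu$ on the tight counters and $|y_v(t)|\le1$ on the others. With \eqref{eq:Z} and Lemma \ref{lem:stray}, this gives
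\begin{align*}
-\frac1{4n_{j-1}}\sum_t\E[y(t)\cdot Z]
&\le\frac\mu4\Sigma+\frac{n_j}{16\mu n_{j-1}^2}\sum_{v\text{ tight}}\E Z_v^2+\frac12\sum_{v\text{ not tight}}\E|Z_v|\\
&\le\frac\mu4\Sigma+C_*+C_*\sqrt{S_{j-1}} .
\end{align*}
The total coefficient of $\Sigma$ in Lemma \ref{lem:rec} is therefore negative, and
\[
S_j\le\tfrac12S_{j-1}+C_*\big(\log T+\sqrt{S_j}+\sqrt{S_{j-1}}\big).
\]
The finite number $S=\max_jS_j$ thus satisfies $S/2\le C_*(\log T+\sqrt S)$, so $S\le C_*\log T$. There are at most $1+\log_2T$ runs, and Lemma \ref{lem:decomp} gives the second bound. \qed

\subsection{Lower Bounds}

Lower bounds for bandit convex optimization rely on noisy or changing objectives, so they do not apply to L-NUM. The next theorem gives bounds within the model. Both hold even when the utility functions are known.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold for all large $T$.
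\begin{enumerate}
\item[(a)] There are two instances with $N=4$, $K=2$, $A=B=L=1$ and $\eta=1/4$ such that every admissible policy has $R(\pi,T)\ge c\sqrt T$ on at least one of them.
\item[(b)] On a fixed regular instance with one link, every $\pi\in\bar\Pi$ has $T\cdot\OPT-\E[U(\pi,T)]\ge c\log T$.
\end{enumerate}
\end{theorem}

By part (a), the minimax regret of L-NUM is $\Theta(\sqrt T)$. By part (b), our bound on the distance to $T\cdot\OPT$ on regular instances is within one factor of $\log T$ of the best possible. Part (b) is not a lower bound on $R(\pi,T)$ itself.

\section{Applications}\label{sec:app}

We return to the three applications in \cite{fm}, for which the guarantee there was $\tilde O(T^{3/4})$. In the first two, we assume the condition at zero in Theorem \ref{thm:generic}(c). It holds whenever $f_k$ is twice differentiable at zero. This covers piecewise linear utilities and the four families simulated in \cite{fm}.

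\subsection{Database Query}
The users share one link. By Theorems \ref{thm:generic}(c) and \ref{thm:main}, the regret is $O(\log^2T)$ for almost every processing capacity.

\subsection{Job Scheduling}
This is a two-hop wireline network in which the links from dispatchers to servers do not constrain the flow. Give these links any capacities $c_{ij}>B$. Then $G$ equals the gap for capacities $B$ plus $\sum(c_{ij}-B)\max_kw_{(i,j,k)}$, summed over these links. Different choices of the $c_{ij}$ thus change $G$ by at most a constant factor and do not affect regularity. By Theorem \ref{thm:generic}(c) and Fubini's theorem, the regret is $O(\log^2T)$ for almost every vector of mean service rates.

\subsection{Video Streaming}
Consider any multi-hop network with interference constraints, finitely many channel states and finitely many schedules. By Theorem \ref{thm:generic}(a), the regret is $O(\log^2T)$ for almost every choice of lane speeds. No further assumption on the utilities is needed.

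\section{Conclusion and Future Directions}\label{sec:conc}

We gave one policy for L-NUM that has the optimal worst-case regret $O(\sqrt T)$ and has regret $O(\log^2T)$ on almost every instance. We have not determined the exact order on regular instances. One factor of $\log T$ comes from the number of epochs, and it might be removed if probes could be delivered reliably through a loaded network. It is also open whether Theorem \ref{thm:generic}(a) holds for all convex rate regions, and what regret is achievable on a fixed irregular instance. Finally, our menus rely on exact utility values, so the results do not cover noisy feedback.

\appendix
\section{Proofs of Theorems and Lemmas}

\subsection{Proof of Lemma \ref{lem:feas}}

In one slot a counter receives at most $NA+B\le1$ and sends at most $NA\le1$. A counter holding at most $1$ has price zero, so nothing is booked out of it. This proves the first two claims.

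By induction on $t$, the class-$k$ traffic at node $i$ equals its amount at the start of the run plus the sum of the counters $(i,k,h)$. Hence a queue with an active outgoing lane holds more than one unit. Suppose that this lane runs out of jobs during the slot. Then every unit that was in the queue is of one of three kinds. It belongs to a job that had not fully arrived (at most $NB$ in total), or it was sent in this slot (at most $NA$), or it belongs to a job in progress on another lane (at most $NB$). This contradicts $N(A+2B)\le1$. \qed

\subsection{Proof of Lemma \ref{lem:stray}}

The total amounts booked in the run form a flow in an acyclic graph. Decompose it into paths that start at the counters $o_k$. The paths that stop before the sink have total volume $\|Q^j\|_1$, and the others are routes. Let $X$ be the volume on routes that are not tight. Choose $\kappa>0$ with $w^*(P)-q_k^*\ge\kappa$ for all such routes $P\in\mathcal R_k$. Since $q_k^*\le1/2$,
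\[
\sum_t\big(w^*\cdot\lambda(t)-q^*\cdot r(t)\big)\ge\kappa X-\tfrac12\|Q^j\|_1 .
\]
Moreover, $f_k(r_k(t))\le f_k^*(q_k^*)+q_k^*r_k(t)$ and $\E[w^*\cdot\lambda(t)]\le\sigma(w^*)$. As the pair is optimal, these inequalities give
\[
S_j\ge\kappa\,\E X+\tfrac12\E\|Q^j\|_1 .
\]
A counter that is not tight receives at most $X+\|Q^j\|_1$ in total, and it sends no more than it receives. Both claims follow. \qed

\subsection{Proof of Lemma \ref{lem:decomp}}

Each class has a path on which all $\nu_e\ge\eta/|\mathcal E|$. Otherwise the slower lanes would contain a cut of mean capacity less than $\eta$. By Hoeffding's inequality, all estimates are accurate to $\eta/(4|\mathcal E|)$ with probability at least $1-2|\cL|/T$, and in that case the paths are good. The complementary event contributes at most $C$ to $T\cdot\OPT-\E[U]$. From now on the paths are good.

By Lemma \ref{lem:feas}, run $j$ increases the traffic in the network by exactly $\|Q^j\|_1$. The probes have total size at most $C\log^2T$. Hence all probing phases together deliver at most $C\log^2T+\sum_j\|Q^j\|_1$ units.

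Consider the service of one lane $e$ in Line \ref{line:push}. The volume $b$ that it must carry is fixed when the service starts. By Wald's identity, the conditional mean duration is at most $(b+A)/\nu_e$. All of this volume is delivered in the same probing phase, and each unit crosses at most $N$ lanes in that phase. Adding the initial slots and the injection slots, and using Lemma \ref{lem:stray}, we get
\[
\E\Delta\le C\log^2T+C\sum_jS_j .
\]

All probes are delivered, so at time $T+\Delta$ the network holds at most $\sum_j\|Q^j\|_1$ units. At most one job per lane is partly delivered. Since $f_k(r)\le r$, the utility delivered by that time is at least $\sum_j(W_j-\|Q^j\|_1)-C$. The jobs completed after time $T$ have total size at most $|\cL|(A\Delta+B)$. Therefore
\[
U(\pi,T)\ge\sum_j\big(W_j-\|Q^j\|_1\big)-C(1+\Delta).
\]
Take expectations and use $\sum_jn_j=T$. \qed

\subsection{Proof of Lemma \ref{lem:price}}

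In this proof $C$ is absolute. Define $y_{n+1}$ by the same rule as the other prices. We have $m_t\ge2$ and $\max\{|g_t|,|m_{t+1}-m_t|\}\le a_t\le1$. In particular $\theta_t\in[0,1]$. The sequence $m_t$ first increases and then decreases, and $a_t=|m_{t+1}-m_t|$ except possibly at the turning step. Comparison with integrals gives
\begin{equation}\label{eq:sums}
\sum_t\frac{a_t}{M_t}\le C\Big(1+\sum_t|g_t|\Big)^{1/2},\qquad
\sum_t\frac{a_t}{m_t}\le C\log(n+1).
\end{equation}

\emph{A potential.} Define
\[
\Phi_t(y)=y+M_t\Big[y-\hat y+\frac{y^2-\hat y^2}2\Big]+\int_0^{M_t(y-\theta_t)}\chi(x)\,dx,\qquad
\Psi_t(Q)=\max_{0\le y\le1}\{yQ-\Phi_t(y)\}.
\]
Since $\Phi_t'=\rho_t$, the maximizer for $\Psi_t(Q_t)$ is $y_t$. Let $\tilde y_t$ be the maximizer for $\Psi_t(Q_{t+1})$. Then
\[
\Psi_t(Q_{t+1})-\Psi_t(Q_t)\le\tilde y_tg_t,\qquad
\Psi_{t+1}(Q_{t+1})-\Psi_t(Q_{t+1})\le\beta_t:=\Phi_t(y_{t+1})-\Phi_{t+1}(y_{t+1}).
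\]
Since $m_1=m_{n+1}=2$, we have $\Psi_1(0)\le C$ and $\Psi_{n+1}(Q)\ge Q-C$. Summing over $t$ gives
\begin{equation}\label{eq:ell}
\ell\le C+\sum_t\big(a_t|\tilde y_t-y_t|+\beta_t\big).
\end{equation}

\emph{One step.} Put $\delta_t=|y_t-\hat y|+|y_{t+1}-\hat y|+|\theta_t-\hat y|\le3$. The numbers $\rho_t(y_t)$ and $\rho_t(\tilde y_t)$ are the projections of $Q_t$ and $Q_{t+1}$ onto the same interval, so they differ by at most $1$. Also
\[
\rho_t'(y)=M_t+\tfrac12m_t\big(1+M_t|y-\theta_t|\big)^{-3/2}.
\]
The first term gives $|\tilde y_t-y_t|\le1/M_t$. Hence $M_t|y-\theta_t|\le1+M_t\delta_t$ for $y$ between $y_t$ and $\tilde y_t$. The second term then gives $|\tilde y_t-y_t|\le2(2+M_t\delta_t)^{3/2}/m_t$.

Next, $|\chi|\le1$ and $|M_{t+1}-M_t|\le a_t/M_t$. Using \eqref{eq:state}, we obtain
\[
\beta_t\le|M_{t+1}-M_t|\big(2|y_{t+1}-\hat y|+|y_{t+1}-\theta_t|\big)+M_{t+1}|\theta_{t+1}-\theta_t|\le C\frac{a_t\delta_t}{M_t}.
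\]
So the $t$-th summand in \eqref{eq:ell} is at most
\begin{equation}\label{eq:step}
Ca_t\min\Big\{\frac1{M_t},\ \frac{(2+M_t\delta_t)^{3/2}}{m_t}\Big\}.
\end{equation}
The first entry of the minimum and \eqref{eq:sums} prove \eqref{eq:slow}.

\emph{The center.} By convexity of the square and $m_{t+1}\le m_t+a_t$,
\[
m_{t+1}(\theta_{t+1}-\hat y)^2\le(m_t-a_t)(\theta_t-\hat y)^2+2a_t(y_t-\hat y)^2 .
\]
Summing gives $\sum_ta_t(\theta_t-\hat y)^2\le2+2\sum_t(y_t-\hat y)^2$. Hence
\[
\sum_ta_t\delta_t^2\le C+C\sum_t(y_t-\hat y)^2 .
\]
For any $\varepsilon'>0$ we have $(2+x)^{3/2}\le\varepsilon'x^2+C_{\varepsilon'}$ for all $x\ge0$. Thus \eqref{eq:step} is at most $C\varepsilon'a_t\delta_t^2+CC_{\varepsilon'}a_t/m_t$. Sum over $t$, use \eqref{eq:sums}, and take $\varepsilon'$ to be a small multiple of $\varepsilon$. This proves \eqref{eq:fast}. \qed

\subsection{Proof of Lemma \ref{lem:rec}}

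\emph{The menu.} Let $q\in[0,1]$ and $\psi(r)=f_k(r)-qr$. We claim that
\begin{equation}\label{eq:grid}
\max_{r\in\mathcal M_k}\psi(r)\ge\tfrac34f_k^*(q)+\tfrac14\psi(\bar r_k)-1/T .
\end{equation}
Let $r$ maximize $\psi$ on $[0,B]$. If $|r-\bar r_k|\le B/T$, the point $\bar r_k$ suffices, because $\psi$ is $1$-Lipschitz and $B\le1$. Otherwise the menu contains $\bar r_k+\alpha(r-\bar r_k)$ for some $\alpha\in[3/4,1]$, and concavity gives \eqref{eq:grid}.

\emph{The current run.} By \eqref{eq:pair}, in every slot of any run and for every price vector $y$,
\begin{equation}\label{eq:book}
y\cdot g(t)\ge q(y)\cdot r(t)-w(y)\cdot\lambda(t),
\end{equation}
with equality when $y=y(t)$. Given the past, $w(y(t))\cdot\lambda(t)$ has mean $\sigma(w(y(t)))$. Define
\[
\mathcal H(y)=\sum_kf_k(\bar r_k)-q(y)\cdot\bar r+\sigma(w(y)).
\]
The definition of $\ell_v$, the equality case of \eqref{eq:book}, and \eqref{eq:grid} give
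\begin{align}
\E\Big[W_j-\|Q^j\|_1+\sum_v\ell_v\Big]
&=\sum_t\E\Big[\sum_kf_k(r_k(t))-y(t)\cdot g(t)\Big]\notag\\
&\ge\sum_t\E\Big[\tfrac34\big(\OPT+G(y(t))\big)+\tfrac14\mathcal H(y(t))\Big]-K .\label{eq:cur}
\end{align}

\emph{The previous run.} Fix the history before a slot $s$ of run $j-1$. It determines $r(s)$. Averaging \eqref{eq:book} over the state gives $y\cdot\bar g(s)\ge q(y)\cdot r(s)-\sigma(w(y))$, simultaneously for all $y$. Sum over $s$ and use the concavity of $f_k$. Since $\sum_s\bar g(s)=Q^{j-1}-Z$, we obtain
\[
n_{j-1}\mathcal H(y)\ge W_{j-1}-y\cdot\sum_s\bar g(s)\ge W_{j-1}-\|Q^{j-1}\|_1+y\cdot Z .
\]
This holds for all $y$ on each sample path, so we may substitute $y=y(t)$:
\[
\E\mathcal H(y(t))\ge\OPT-\frac{S_{j-1}}{n_{j-1}}+\frac{\E[y(t)\cdot Z]}{n_{j-1}} .
\]
Insert this in \eqref{eq:cur}, and use $n_j\le2n_{j-1}$ and $S_{j-1}\ge0$. \qed

\subsection{Proof of Theorem \ref{thm:generic}}

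Products, quotients and inequalities of vectors are taken coordinatewise. We use two classical facts \cite{eg}.
\begin{itemize}
\item By Alexandrov's theorem, a concave function on an open convex set has a second-order Taylor expansion at almost every point.
\item Let $\Gamma$ be a locally Lipschitz map from an open subset of $\R^m$ to $\R^m$. By Rademacher's theorem and the area formula, for almost every $\gamma$ the map $\Gamma$ has a nonsingular derivative at every point of $\Gamma^{-1}(\gamma)$.
\end{itemize}
The proof of the next lemma uses Kelly's proportionally fair allocation \cite{kelly} to express the speeds as a function of the solution. Its last step is a known implication \cite{aragon}.

\begin{lemma}\label{lem:sard}
Let $F:\R^m\to\R$ be convex, and let $\Lambda_2\subset\R_+^m$ be compact and convex with support function $\sigma_2$. For almost every $\gamma>0$ the following holds. If $u^*,z^*>0$ satisfy $-z^*\in\partial F(u^*)$ and $z^*/\gamma\in\partial\sigma_2(\gamma u^*)$, then $H(u)=F(u)+\sigma_2(\gamma u)$ satisfies $|u-u^*|^2=O(H(u)-H(u^*))$ on bounded sets.
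\end{lemma}

\begin{proof}
We may assume that $\Lambda_2$ contains a vector $\lambda^0>0$. For $\beta>0$, let $\pf(\beta)$ maximize $\sum_e\beta_e\log\lambda_e$ over $\Lambda_2$. It is the unique $\lambda>0$ with $\lambda\in\partial\sigma_2(\beta/\lambda)$. This condition gives $\lambda^0\cdot(\beta/\lambda)\le\sum_e\beta_e$, so $\pf$ is locally bounded away from zero. For $\lambda=\pf(\beta)$ and $\lambda'=\pf(\beta')$, monotonicity of $\partial\sigma_2$ gives
\[
\sum_e\frac{\beta_e(\lambda_e-\lambda_e')^2}{\lambda_e\lambda_e'}\le\sum_e\frac{(\beta_e-\beta_e')(\lambda_e-\lambda_e')}{\lambda_e'} .
\]
Hence $\pf$ is locally Lipschitz.

For $\xi\in\R^m$, let $u$ minimize $F(u)+|u-\xi|^2/2$, and put $z=u-\xi$. The map $\xi\mapsto(u,z)$ is a Lipschitz bijection onto $\{(u,z):-z\in\partial F(u)\}$. On the open set where $u,z>0$, define the locally Lipschitz map
\[
\Gamma(\xi)=z/\pf(uz).
\]
Take $\gamma$ as in the second fact above. The hypothesis says that $\Gamma(\xi^*)=\gamma$ for $\xi^*=u^*-z^*$. Therefore
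\begin{equation}\label{eq:calm}
|\xi-\xi^*|=O(|\Gamma(\xi)-\gamma|)\qquad\text{near }\xi^*.
\end{equation}
In particular, $z^*$ is an isolated point of the convex set $(-\partial F(u^*))\cap\gamma\,\partial\sigma_2(\gamma u^*)$, and so it is the only point of that set.

Let $b\in\partial H(u)$. Write $b=\gamma\lambda-z$ with $-z\in\partial F(u)$ and $\lambda\in\partial\sigma_2(\gamma u)$. These subdifferentials are locally bounded and have closed graphs. Thus $z\to z^*$ and $\lambda\to z^*/\gamma$ as $(u,b)\to(u^*,0)$. Near this limit,
\[
\lambda=\pf(\gamma u\lambda)=\pf(uz+ub)=\pf(uz)+O(|b|).
\]
So $\Gamma(u-z)=\gamma+O(|b|)$, and \eqref{eq:calm} gives $|u-u^*|=O(|b|)$. This bound is trivial when $b$ is not small. It therefore holds for all $u$ near $u^*$ and all $b\in\partial H(u)$.

Finally, $u^*$ minimizes $H$. Take $u\ne u^*$ near $u^*$, and put $\delta=|u-u^*|$ and $\epsilon=H(u)-H(u^*)$. The preceding bound shows that $\epsilon>0$. A minimizer of $H(\cdot)+(2\epsilon/\delta)|\cdot-u|$ lies within $\delta/2$ of $u$, and $H$ has a subgradient of norm at most $2\epsilon/\delta$ there. Hence $\delta/2=O(\epsilon/\delta)$. Convexity extends this estimate to bounded sets.
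\end{proof}

\subsubsection*{Part (a)}

Let $V(\gamma)$ be the optimal value at speeds $\gamma$. The capacity constraint is now $z\le\gamma\lambda$ with $\lambda\in\bar\Lambda$, and the support function is $\sigma(\gamma w)$. Partition the lanes into three sets, which depend on $\gamma$:
\begin{itemize}
\item $\cL_0$ consists of the lanes with $z_e=0$ in every optimal solution;
\item $\cL_1$ consists of the other lanes that have $w_e=0$ in some optimal pair;
\item $\cL_2$ consists of the rest.
\end{itemize}
For a vector $a$ and a set $\cS\subseteq\cL$, let $a^{\cS,t}$ be $a$ with its coordinates in $\cS$ multiplied by $t$.

\emph{Step 1: two null sets.} The sets discarded in this step are Borel, because the optimal solutions and the optimal pairs have closed graphs in $\gamma$.

Suppose that $e\in\cL_1$. Raising $\gamma_e$ does not change $V$, since the pair with $w_e=0$ keeps its dual value. An optimal solution with $z_e>0$ therefore stays optimal and acquires slack, meaning $z_e<\gamma_e\lambda_e$. So each line parallel to axis $e$ contains at most one $\gamma$ at which $e\in\cL_1$ but no optimal solution has slack on $e$. We discard these $\gamma$, which form a null set by Fubini's theorem.

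Next fix $\cS\ne\emptyset$. If the speeds $\gamma^{\cS,t}$ admit an optimal solution that avoids $\cS$, then so do the speeds for all smaller $t$. On each curve $t\mapsto\gamma^{\cS,t}$ we discard the largest $t$ with this property, if there is one. In logarithmic coordinates the curves are parallel lines, so we again discard a null set.

Fix a remaining $\gamma$, and write $V=V(\gamma)$. By averaging, there is an optimal solution $(\phi^*,\lambda^*)$ with positive load on all of $\cL_1\cup\cL_2$ and slack on all of $\cL_1$. By \eqref{eq:weak}, every price pair satisfies
\begin{equation}\label{eq:L1}
w_e=O(G)\qquad(e\in\cL_1).
\end{equation}

\emph{Step 2: the optimal pair.} By Step 1, $V(\gamma^{\cL_0,t})=V$ for some $t>1$. Let $(q^*,w')$ be an optimal pair at the speeds $\gamma^{\cL_0,t}$. Since $\sigma$ is monotone, $(q^*,(w')^{\cL_0,s})$ is optimal at $\gamma$ for every $s\in[1,t]$. Fix $s\in(1,t)$, and put $w^\circ=(w')^{\cL_0,s}$.

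Let $\mathcal F$ be the face of $\bar\Lambda$ on which $(\gamma w^\circ)\cdot\lambda$ is largest. Let $\cL_0'$ be the set of $e\in\cL_0$ such that $\lambda_e=0$ on all of $\mathcal F$. Every $e\in\cL_0$ with $w_e^\circ>0$ lies in $\cL_0'$, since otherwise increasing $s$ would increase the dual value.

Obtain $w^*$ from $w^\circ$ by adding a small positive number on $\cL_0'$. Since $\bar\Lambda$ has finitely many vertices, the maximum is unchanged and is still attained on $\mathcal F$. Thus $(q^*,w^*)$ is optimal, and no tight route meets $\cL_0'$. Moreover, $w^*$ vanishes on $\cL_1$ and on $\cL_0\setminus\cL_0'$.

\emph{Step 3: growth on $\cL_2$.} Let $u$, $u^*$ and $z^*$ be the restrictions of $w$, $w^*$ and $z(\phi^*)$ to $\cL_2$. Then $u^*,z^*>0$. Let $\sigma_2$ be the support function of the projection $\Lambda_2$ of $\bar\Lambda$ onto these coordinates, and let
\[
F(u)=\max\Big\{\sum_kf_k(r_k(\phi))-\sum_{e\in\cL_2}u_ez_e(\phi):\ \phi\ge0\text{ avoids }\cL_0,\ r_k(\phi)\le B\Big\}.
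\]
For a price pair we have $q\cdot r(\phi)\le w\cdot z(\phi)$. Together with \eqref{eq:L1}, this gives
\begin{equation}\label{eq:red}
\sum_kf_k^*(q_k)\ge F(u)-O(G),\qquad \sigma(\gamma w)\ge\sigma_2(\gamma u).
\end{equation}
For all real vectors $u$ we also have $F(u)\ge V-u\cdot z^*$ and $\sigma_2(\gamma u)\ge u\cdot z^*$. At the optimal pair, all four inequalities must be equalities. Hence $-z^*\in\partial F(u^*)$ and $z^*/\gamma\in\partial\sigma_2(\gamma u^*)$.

The objects $F$ and $\Lambda_2$ depend on $\gamma$ only through the partition, and there are finitely many partitions. So after discarding one more null set we may apply Lemma \ref{lem:sard}. With \eqref{eq:red}, it gives $|u-u^*|=O(\sqrt G)$ on bounded sets. (If $\cL_2$ is empty, there is nothing to prove.) On bounded sets we also have $G=O(\sqrt G)$.

\emph{Step 4: the remaining lanes.} Let $e\in\cL_0\setminus\cL_0'$, and choose $\lambda\in\mathcal F$ with $\lambda_e>0$. By Step 2, only lanes of $\cL_2$ contribute to $(\gamma w^*)\cdot\lambda=\sigma(\gamma w^*)$. By Step 3,
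\[
\sigma(\gamma w)\ge(\gamma w)\cdot\lambda\ge\sigma(\gamma w^*)-O(\sqrt G)+\gamma_e\lambda_ew_e .
\]
Since $F$ is Lipschitz, \eqref{eq:red} also gives $\sum_kf_k^*(q_k)\ge\sum_kf_k^*(q_k^*)-O(\sqrt G)$. Adding the two inequalities yields $w_e=O(\sqrt G)$. We have now shown that $|w_e-w_e^*|=O(\sqrt G)$ for every lane of every tight route.

\emph{Step 5: the class prices.} Let $P\in\mathcal R_k$ be tight. Then $q_k\le w(P)\le q_k^*+O(\sqrt G)$, which suffices if $q_k^*=0$. If $q_k^*>0$, then $P$ meets $\cL_2$, so $\phi^*_{P'}>0$ for some $P'\in\mathcal R_k$. By \eqref{eq:weak}, $P'$ is tight and
\[
q_k\ge w(P')-O(G)\ge q_k^*-O(\sqrt G).
\]

\subsubsection*{Parts (b) and (c)}

In both cases the optimal value has the form $V(c)=\min_{u\ge0}\{h(u)+c\cdot u\}$, which is concave in $c$. By Alexandrov's theorem, at almost every $c$ we have $V(c+\zeta)\ge V(c)+u^*\cdot\zeta-O(|\zeta|^2)$ for small $\zeta$, where $u^*=\nabla V(c)$. Also $h(u)+c\cdot u\ge V(c+\zeta)-\zeta\cdot u$. Taking $\zeta$ to be a small fixed multiple of $u^*-u$ gives
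\begin{equation}\label{eq:alex}
|u-u^*|^2=O\big(h(u)+c\cdot u-V(c)\big)\qquad\text{on bounded sets}.
\end{equation}
In particular, $u^*$ is the minimizer.

For (b), take $u=w$ and $h(w)=\sum_kf_k^*(\dist_k(w))+\sigma(w)$, where $\sigma$ belongs to the original network. Set $w^*=u^*$ and $q_k^*=\dist_k(w^*)$. Since $f_k^*$ is nonincreasing, \eqref{eq:alex} gives $|w-w^*|=O(\sqrt G)$. Because of the extra rates, each class has positive flow in some optimal solution. The two bounds on $q_k$ in Step 5 then apply.

For (c), take $u_{ij}=\max_kw_{(i,j,k)}$, so that $\sigma(w)=c\cdot u$. Regard $u$ also as a vector of lane prices, and let $h(u)=\sum_kf_k^*(\dist_k(u))$. Then
\[
G=\big[h(u)+c\cdot u-V(c)\big]+\sum_k\big[f_k^*(q_k)-f_k^*(\dist_k(u))\big],
\]
and every bracket is nonnegative. Thus $|u-u^*|=O(\sqrt G)$. Set $w^*_{(i,j,k)}=u^*_{ij}$ and $q_k^*=\min\{\dist_k(u^*),f_k'(0)\}$. This pair is optimal, because $f_k^*$ vanishes on $[f_k'(0),\infty)$.

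Let $\hat q=\min\{\dist_k(u),f_k'(0)\}$, so that $\hat q\ge q_k^*-O(\sqrt G)$. If $\tau=\hat q-q_k$ is positive, the convexity of $f_k^*$ gives
\[
G\ge f_k^*(\hat q-\tau)-f_k^*(\hat q)\ge f_k^*(f_k'(0)-\tau)\ge\max_{0\le r\le B}(\tau r-br^2).
\]
Hence $\tau=O(\sqrt G)$, and in all cases $q_k\ge q_k^*-O(\sqrt G)$. On a tight route $P$, each difference $w_e-w_e^*$ is at most $O(\sqrt G)$. The sum of these differences along $P$ is at least $q_k-q_k^*$. So each of them, and $q_k-q_k^*$, is $O(\sqrt G)$ in absolute value. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

\subsubsection*{Part (a)}

Let $\delta=T^{-1/2}$. The two classes have a common source. Class 1 has utility $f_1(r)=r$ and uses two lanes $e_1,e_2$ in series. Class 2 has utility $f_2(r)=r/2$ and uses one lane $e_3$. In state $\omega\in\{0,1\}$, action $x\in\{0,1\}$ offers the rates
\[
A_{e_1}=\tfrac12+\delta x,\qquad A_{e_2}=\omega,\qquad A_{e_3}=\tfrac12+\delta(1-x).
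\]
Any lane may also be switched off. The two instances have $p(1)=\frac12\pm10\delta$. Write $\E_\pm$ for their expectations, and $\E_0$ for the expectation when $p(1)=\frac12$.

Put $Y_s=\sum_{t\le s}(\omega(t)-\frac12)$ and $X_s=\sum_{t\le s}x(t)$. For each $s$, the class-1 volume delivered is at most $s/2+\delta X_s+\sum_{t>s}\omega(t)$. So the utility is at most
\[
\bar U(x)=\frac{3T}4+\frac{\delta T}2+Y_T+\min_{0\le s\le T}(\delta X_s-Y_s)-\frac\delta2X_T .
\]
Conversely, injecting unit jobs in every slot and keeping all lanes on earns $\bar U(x)-O(1)$. This follows by solving the Lindley recursion for the queue before $e_2$. Rounding to whole jobs costs only $O(1)$.

Fix an admissible policy, with actions $x(t)$. Let $\xi_t$ be the indicator of the event
\[
t\le T/2,\qquad -2\sqrt T\le Y_t\le-\sqrt T,\qquad \max_{s\le t}Y_s\le\sqrt T .
\]
In each instance, we compare the policy with one that simulates it and changes its action only when $\xi_t=1$. Denote the changed actions by $x'$, and let $s'$ attain the minimum in $\bar U(x')$.

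In the plus instance, set $x'(t)=1$ when $\xi_t=1$. Evaluating the minimum in $\bar U(x)$ at $s'$ gives
\[
\bar U(x')-\bar U(x)\ge\delta\sum_t\xi_t(1-x(t))\big(\mathbf 1\{s'\ge t\}-\tfrac12\big).
\]
Suppose that $\xi_t=1$ and $Y_T>2\sqrt T$. Then $\delta X'_s-Y_s$ is at least $-\sqrt T$ for $s\le t$ and is smaller at $s=T$, so $s'\ge t$. Given a history through slot $t$ with $\xi_t=1$, the increment $Y_T-Y_t$ has mean at least $5\sqrt T$ and variance at most $T/4$. By Chebyshev's inequality, $Y_T>2\sqrt T$ has conditional probability at least $3/4$.

In the minus instance, set $x'(t)=0$ when $\xi_t=1$. In the same way,
\[
\bar U(x')-\bar U(x)\ge\delta\sum_t\xi_tx(t)\big(\mathbf 1\{s'<t\}-\tfrac12\big).
\]
If $Y_s<0$ for all $s\in[t,T]$, then comparison with $s=0$ shows that $s'<t$. Given a history with $\xi_t=1$, this event has conditional probability at least $3/4$ by Kolmogorov's inequality.

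The two regrets therefore satisfy
\[
R_+\ge\frac\delta4\sum_t\E_+[\xi_t(1-x(t))]-O(1),\qquad
R_-\ge\frac\delta4\sum_t\E_-[\xi_tx(t)]-O(1).
\]
The likelihood ratio of the first $t$ states with respect to fair coins is
\[
(1-400\delta^2)^{t/2}\Big(\frac{1\pm20\delta}{1\mp20\delta}\Big)^{Y_t}.
\]
When $\xi_t=1$ and $T$ is large, it is at least an absolute constant $c_1>0$. Hence
\[
R_++R_-\ge\frac{c_1\delta}4\,\E_0\sum_t\xi_t-O(1).
\]
By Donsker's theorem, under fair coins the event that $\xi_t=1$ for all $t\in[T/4,T/2]$ has probability bounded away from zero. Thus $R_++R_-=\Omega(\sqrt T)$.

\subsubsection*{Part (b)}

The mechanism is the same as in the logarithmic lower bound for the multisecretary problem \cite{bray}. Take one link whose rate $\omega(t)$ is a fair coin, with $B=1$ and
\[
f(r)=r-\frac{r^2}2=\frac18+\frac r2-\frac12\Big(r-\frac12\Big)^2 .
\]
Then $\OPT=3/8$. For $q\le1$ we have $G(q,w)=\frac12(q-\frac12)^2+\frac12(w-q)$, and for $q>1$ we have $G>1/8$. So the instance is regular.

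Let $\tilde r(t)=r(t)$ if job $t$ is delivered by time $T$, and $\tilde r(t)=0$ otherwise. Put $D=T\cdot\OPT-\E[U]$. Then
\[
2D=\E\sum_t\big(\omega(t)-\tilde r(t)\big)+\E\sum_t\big(\tilde r(t)-\tfrac12\big)^2,
\]
and both sums are nonnegative on every sample path. Since $|r-\frac12|\le|\tilde r-\frac12|$ and $0\le r-\tilde r\le4(\tilde r-\frac12)^2$, it follows that
\[
\E\sum_t\big(r(t)-\tfrac12\big)^2\le2D,\qquad
\E\Big|\sum_t\big(\omega(t)-r(t)\big)\Big|\le8D .
\]
Let $Y=\sum_{t>T-n}(\omega(t)-\frac12)$. Then $\E|Y|\ge\sqrt n/3$ by Khintchine's inequality. The sign of $Y$ has mean zero and is independent of the first $T-n$ slots. Multiply $\sum_t(\omega(t)-r(t))$ by this sign and take expectations. This gives
\[
\sum_{t>T-n}\E\big|r(t)-\tfrac12\big|\ge\frac{\sqrt n}3-8D\ge\frac{\sqrt n}6\qquad\text{for }(48D)^2<n\le T .
\]
Hardy's inequality states that $\sum_n(\frac1n\sum_{i\le n}b_i)^2\le4\sum_ib_i^2$. With $b_i=\E|r(T+1-i)-\frac12|$, it yields
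\[
8D\ge\frac1{36}\sum_{(48D)^2<n\le T}\frac1n .
\]
Hence $D=\Omega(\log T)$. \qed

\end{document}
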